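\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}

\title{Designed Observations, Global Embeddings, and the Size of Continuous Time Reservoir Computers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hart proved that a continuous time linear reservoir with as few as $q$ neurons can embed the fixed points of a $q$-dimensional source system. The general bound for a global embedding, which goes back to Takens, is $2q+1$. We show that this factor of two is not needed when the scalar observation function may be designed. Let $X\subset\R^q$ be compact, and suppose each fixed point in $X$ is isolated and has a cyclic Jacobian (distinct eigenvalues suffice). Then for every stable controllable linear reservoir with at least $q+4$ neurons we construct a smooth observation function whose generalised synchronisation is an embedding on all of $X$. For every even $q$ we give a source for which $q$ neurons fail, whatever the observation.

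On a general manifold, under the same hypotheses, $\max\{q+4,\,e(X)+1\}$ neurons suffice, where $e(X)$ is the least dimension of a Euclidean space in which a neighbourhood of $X$ embeds. At least $e(X)$ neurons are necessary, so topology determines the optimal size up to an additive constant. For compact sources the upper bound extends to delay coordinates and, under a spectral gap condition, to nonlinear reservoirs.
\end{abstract}

\section{Introduction}
\subsection{Reservoir Computing}

A reservoir computer \cite{Jaeger,Maass} feeds a signal into a fixed dynamical system and trains only a readout of its state. In the setting of Hart \cite{Hart}, the signal comes from a source system. This is a smooth complete vector field $\V$, with flow $\phi^t$, on a manifold $M$ of dimension $q$. The source is seen through a bounded continuous observation function $\omega:M\to\R$, which drives the linear reservoir
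\begin{align}
\dot x(t)=-Ax(t)+C\omega\phi^t(m),\qquad x(t)\in\R^N. \label{reservoir}
\end{align}
If the eigenvalues of $A$ have positive real part, then every solution approaches $f_\omega\phi^t(m)$, where
\begin{align}
f_\omega(m)=\int_0^\infty e^{-A\tau}C\,\omega\phi^{-\tau}(m)\,d\tau \label{GS}
\end{align}
is the generalised synchronisation (GS). When the GS is an embedding, the reservoir holds a faithful copy of the source.

Theorem 4.8 of \cite{Hart} shows that $N\ge q$ neurons embed the fixed points for generic $\omega$. It assumes finitely many fixed points, each with distinct eigenvalues, together with a spectral gap and a nondegeneracy condition on $(A,C)$. The count $N=q$ is as small as it could be. We ask how much of this economy survives when the embedding must be global: what is the least $N$ for which \emph{some} scalar observation embeds the whole source?

\subsection{Earlier work and the results of this paper}

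Takens \cite{Takens} proved that $2q+1$ delays, or $2q+1$ successive derivatives, of an observation generically give an embedding; see also \cite{GK}. The same count appears for discrete time reservoirs \cite{GHO,HartIso}. In control theory \eqref{reservoir} is a Kazantzis--Kravaris/Luenberger observer \cite{BCM}, and there injectivity is obtained with $q+1$ complex or $2q+1$ real states \cite{AP,BABS}. Embedding theorems for continuous time reservoirs with a given or generic observation appear in \cite{CTRNN}. For injectivity on a fractal set, $2q$ can be replaced by twice the box dimension \cite{SYC}. Derivative coordinates of lower dimension have been studied for particular objects, such as knots \cite{Vassiliev} and the Lorenz system \cite{CG}. We know of no earlier result that removes the factor of two for general sources.

Freedom to choose $\omega$ does not obviously help. The $N$ components of \eqref{GS} are all determined by one function, so they cannot be chosen to be the coordinates of the source. Nevertheless, let $X\subset M$ be compact, with every fixed point in $X$ isolated and having a cyclic Jacobian. Let $N_*$ be the least number of neurons with which some observation gives a GS that is an embedding on $X$. We prove that
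\begin{align}
e(X)\le N_*\le\max\{q+4,\ e(X)+1\}, \label{summary}
\end{align}
where $e(X)$ is the Euclidean embedding dimension of $X$ (Definition \ref{edim}). In particular:
\begin{itemize}
\item if $M=\R^q$, then $q\le N_*\le q+4$;
\item if $X=M$ is a sphere or a torus, then $q+1\le N_*\le q+4$;
\item if $e(X)\ge q+3$, then $N_*$ is $e(X)$ or $e(X)+1$.
\end{itemize}
Nothing is assumed about periodic orbits, entropy or Lyapunov exponents, and no spectral gap is needed. The bound $q+4$ is smaller than $2q+1$ for every $q\ge4$. The observation we construct is special, and we make no claim about generic ones.

In Section \ref{sec:der} we identify the GS with a map of derivative coordinates. In Section \ref{sec:emb} we construct the observation function. Section \ref{sec:low} contains the lower bounds, including a source on $\R^q$ that needs more than $q$ neurons. Section \ref{sec:cons} treats delay maps and nonlinear reservoirs. Three geometric lemmas are proved in the Appendix.

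Our approach stores information in fast oscillations, an idea that goes back to Nash \cite{Nash}. We also use disjoint local cross-sections as in \cite{BW}, and a solvability result of Duistermaat and H\"ormander \cite{DH}. The new step is to pass the coordinates of the source, one derivative at a time, from a slow signal to a fast one.

\section{GS and Derivative Coordinates}\label{sec:der}

We write $L=\mathcal L_\V$ for the Lie derivative, so that $Lu=\frac{d}{dt}u\phi^t|_{t=0}$.

\begin{defn}\label{edim}
(Embedding dimension) Let $X\subset M$ be compact. A map into $\R^n$, of class $C^1$ near $X$, is an \emph{embedding on $X$} if it is injective on $X$ and its derivative has rank $q$ at each point of $X$. The least $n$ for which a smooth such map exists is denoted $e(X)$.
\end{defn}

We use two standard facts \cite{Hirsch}. An embedding on $X$ is an embedding on some compact neighbourhood of $X$. It also remains an embedding on $X$ after a perturbation that is $C^1$ small near $X$.

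\begin{defn}
(Admissible set) A $q\times q$ matrix $J$ is \emph{cyclic} if there is a row vector $w$ such that $w,wJ,\dots,wJ^{q-1}$ are linearly independent. A compact set $X\subset M$ is \emph{admissible} if each fixed point $m\in X$ is an isolated zero of $\V$ whose Jacobian $J_m$ is cyclic.
\end{defn}

Matrices with distinct eigenvalues are cyclic. So for the sources in Theorem 4.8 of \cite{Hart}, every compact set is admissible.

\begin{defn}
(Stable and controllable) The pair $(A,C)$ is \emph{stable} if every eigenvalue of $A$ has positive real part. It is \emph{controllable} if $C,AC,\dots,A^{N-1}C$ are linearly independent.
\end{defn}

Almost every pair with $A$ symmetric positive definite has both properties. For $g\in C^\infty(M,\R)$ we define the derivative coordinates
\[
\D_Ng=(g,Lg,\dots,L^{N-1}g)^\top .
\]
The next proposition is the controllable canonical form of linear systems theory, written for the GS.

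\begin{prop}\label{reduction}
Let $(A,C)$ be stable and controllable, and let $p(\lambda)=\det(\lambda\mathbb I+A)$. There is an invertible matrix $Q$, depending only on $(A,C)$, with the following properties.
\begin{enumerate}
\item If $g$ is smooth with compact support and $\omega=p(L)g$, then $f_\omega=Q\D_Ng$.
\item For every bounded continuous $\omega$, the components $y_0,\dots,y_{N-1}$ of $Q^{-1}f_\omega$ satisfy $Ly_l=y_{l+1}$ for $0\le l\le N-2$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $p(\lambda)=\sum_l p_l\lambda^l$ and $\operatorname{adj}(\lambda\mathbb I+A)C=\sum_{l=0}^{N-1}\lambda^lv_l$. Let $Q$ have columns $v_0,\dots,v_{N-1}$. Comparing coefficients in
\begin{align}
(\lambda\mathbb I+A)\sum_{l=0}^{N-1}\lambda^lv_l=p(\lambda)C \label{adj}
\end{align}
gives $v_{N-1}=C$ and $-Av_l=v_{l-1}-p_lC$, where $v_{-1}=0$. Hence $v_{N-1-i}$ is $(-A)^iC$ plus a combination of $C,\dots,A^{i-1}C$. By controllability $Q$ is invertible.

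For part 1, put $f=Q\D_Ng$. Replacing $\lambda$ by $L$ in \eqref{adj} gives $Lf+Af=C\omega$, so
\[
\frac{d}{d\tau}\,e^{-A\tau}f\phi^{-\tau}=-e^{-A\tau}C\omega\phi^{-\tau}.
\]
Since $f$ is bounded, integrating over $[0,\infty)$ gives $f=f_\omega$.

For part 2, the curve $f_\omega\phi^t(m)$ solves \eqref{reservoir}, so $Lf_\omega=-Af_\omega+C\omega$. Substitute $f_\omega=\sum_ly_lv_l$ and compare the coefficients of $v_0,\dots,v_{N-2}$.
\end{proof}

\section{A Global Embedding}\label{sec:emb}

By Proposition \ref{reduction}, we need one function $g$ for which $\D_Ng$ is an embedding. The construction has three steps.
\begin{enumerate}
\item We choose finitely many small balls on which $q$ derivative coordinates of a function $g_0$ already give an embedding. Outside these balls we find a clock, meaning a function $\theta$ with $L\theta=1$.
\item Outside the balls, we store the coordinates of the source as the Fourier coefficients of a signal with phase $K\theta$, where $K$ is large.
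\item We add this signal to $g_0$ with amplitude of order $K^{-s}$, where $s$ decreases from $q+1$ to $-1$ as we leave a ball.
\end{enumerate}
The $l$th derivative of the sum shows $L^lg_0$ when $l<s$, and shows the fast signal when $l>s$. So each time a derivative of $g_0$ is drowned out, one more derivative of the fast signal becomes available to replace it.

\subsection{Preparing the source}

The next three lemmas are proved in the Appendix.

\begin{lemma}\label{balls}
Let $X$ be admissible and let $U$ be an open neighbourhood of $X$. There are a finite union $B\subset U$ of pairwise disjoint, smoothly embedded closed $q$-balls, and a function $g_0\in C^\infty(M,\R)$, such that
\begin{enumerate}
\item $\D_qg_0$ is an embedding on $B$;
\item $X\setminus\operatorname{int}B$ contains no complete orbit.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{clock}
(\cite{DH}, Section 6.4) If a compact set $Y\subset M$ contains no complete orbit, then there is $\theta\in C^\infty(M,\R)$ with $L\theta=1$ on a neighbourhood of $Y$.
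\end{lemma}

The third lemma adjusts a given Euclidean embedding so that it agrees with the derivative coordinates on the balls.

\begin{lemma}\label{straighten}
Let $N\ge q+4$, and let $X_1$ be compact with $e(X_1)\le N-1$. Let $B\subset\operatorname{int}X_1$ and $g_0$ be as in Lemma \ref{balls}. Then there is a smooth map $(E,\alpha):M\to\R^{N-2}\times\R$ which is an embedding on $X_1$ and satisfies
\begin{align}
E=(L^{q-1}g_0,\dots,Lg_0,g_0,0,\dots,0)\quad\text{on }B. \label{normal}
\end{align}
Moreover, writing $d(m,m')=\lVert(E,\alpha)(m)-(E,\alpha)(m')\rVert$, there is a constant $\gamma$ such that
\begin{align}
d(m,m')\le\gamma\lVert E(m)-E(m')\rVert\quad\text{for all }m\in B,\ m'\in X_1. \label{good}
\end{align}
\end{lemma}

\subsection{The observation function}

\begin{theorem}\label{main}
Let $\V$ be a smooth complete vector field on a $q$-dimensional manifold $M$, let $X\subset M$ be admissible, and let
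\[
N\ge\max\{q+4,\ e(X)+1\}.
\]
Then there is a smooth compactly supported function $g$ such that $\D_Ng$ is an embedding on $X$. Consequently, for every stable controllable pair $(A,C)$ of size $N$, the observation function $\omega=p(L)g$, where $p(\lambda)=\det(\lambda\mathbb I+A)$, has a smooth GS that is an embedding on $X$.
\end{theorem}

\begin{proof}
The second statement follows from the first by Proposition \ref{reduction}. Compact support can be arranged at the end with a cutoff equal to $1$ near $X$.

A sufficiently small compact neighbourhood of $X$ contains no further fixed points and has the same embedding dimension. We replace $X$ by such a neighbourhood. It then suffices to prove a lower Lipschitz bound for $\D_Ng$ on $X$, because this gives both injectivity and full rank on the original set.

\medskip\noindent\emph{Construction.}
Choose a compact neighbourhood $X_1$ of $X$ with $e(X_1)=e(X)$. Apply Lemma \ref{balls} with $U=\operatorname{int}X_1$, and then Lemma \ref{straighten}, to obtain $B$, $g_0$, $\alpha$ and $E=(E_1,\dots,E_{N-2})$. By Lemma \ref{clock} there is a smooth $\theta$ with $L\theta=1$ on an open set $W\supset X\setminus\operatorname{int}B$. The set $X\setminus W$ is a compact subset of $\operatorname{int}B$. So we can choose a smooth $s:M\to[-1,q+1]$ with
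\[
s=q+1\ \text{ on }X\setminus W,\qquad s=-1\ \text{ outside }B.
\]

Let $n=\lfloor N/2\rfloor$ and $\eta\in(0,1)$. Put
\[
z_1=1,\qquad z_k=\eta\,(E_{2k-3}+iE_{2k-2})\quad(2\le k\le n).
\]
Put $z_0=\eta E_{N-2}$ if $N$ is odd, and $z_0=0$ if $N$ is even. Each component of $E$ is used exactly once. Since $N-2>q$, we have $z_0=0$ on $B$. For $K>1$ define
\begin{align}
\Gamma(\tau,m)&=\operatorname{Re}\sum_{k=0}^nz_k(m)e^{ik\tau},\qquad a(m)=e^{\alpha(m)}K^{-s(m)},\nonumber\\
g(m)&=g_0(m)+a(m)\,\Gamma(K\theta(m),m). \label{g}
\end{align}

From now on $\gamma$ denotes constants independent of $\eta$ and $K$. We fix $\eta$ small enough that $\gamma\eta<1/4$ in the two places indicated below. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $K\to\infty$ with $\eta$ fixed.

For any smooth $F$ on $S^1\times M$, the Lie derivative of $aF(K\theta,\cdot)$ is
\[
aK\Big[(L\theta)\,\partial_\tau F+\frac{LF+(L\alpha)F}{K}-\frac{\log K}{K}(Ls)F\Big](K\theta,\cdot),
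\]
where inside the bracket $L$ acts on the second variable. By induction on $l$,
\begin{align}
L^lg=L^lg_0+aK^lF_l(K\theta,\cdot),\qquad F_l=(L\theta)^l\,\partial_\tau^l\Gamma+R_l. \label{rows}
\end{align}
Here $R_l$ is a polynomial in $1/K$ and $(\log K)/K$ with no constant term, whose coefficients are smooth functions on $S^1\times M$. Thus $R_l\to0$ in $C^1(S^1\times X_1)$, and $F_l$ is bounded in that norm.

We claim that for all large $K$,
\begin{align}
\lVert\D_Ng(m)-\D_Ng(m')\rVert\ge d(m,m')/K\quad\text{for all }m,m'\in X. \label{claim}
\end{align}
Suppose not. Then along a sequence $K\to\infty$ there are pairs $m\ne m'$ in $X$, depending on $K$, that violate \eqref{claim}. Write $d=d(m,m')$ and $\Delta u=u(m)-u(m')$. We order each pair, and pass to a subsequence, so that
\[
b:=a(m')/a(m)\le1,\qquad s(m)\to\sigma\in[-1,q+1].
\]
Since $\alpha$ is bounded on $X$, we have $s(m')\ge s(m)-o(1)$.

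We will repeatedly use the following consequence of the fact that $(E,\alpha)$ is an embedding. For $m,m'$ in a fixed compact subset of $X$, we have $|\Delta u|\le\gamma\lVert u\rVert_{C^1}d$, with the norm taken on any fixed compact neighbourhood of that subset.

\medskip\noindent\emph{Case 1: $\sigma>q+\frac12$.}
For large $K$ both points lie in $\{s\ge q+\frac12\}\subset B$. For $l\le q-1$, the term $aK^lF_l(K\theta,\cdot)$ in \eqref{rows} has $C^1$ norm $O(K^{-1/4})$ on the compact set $\{s\ge q+\frac14\}$. Hence $\Delta\D_qg_0=o(d)$. Now \eqref{normal} and \eqref{good} give $d=o(d)$, a contradiction.

\medskip\noindent\emph{Case 2: $\sigma\le q+\frac12$.}
Let $\tau=K\theta(m)$ and $\tau'=K\theta(m')$. By \eqref{rows} and the failure of \eqref{claim},
\begin{align}
\Delta L^lg_0+a(m)K^l\big[F_l(\tau,m)-bF_l(\tau',m')\big]=o(d),\qquad0\le l\le N-1. \label{diff}
\end{align}
Here $a(m)K^l=K^{l-\sigma+o(1)}$ and $\Delta L^lg_0=O(d)$. So the bracket in \eqref{diff} is $o(d)$ whenever $l>\sigma$.

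We first show that the clock runs at both points. For large $K$ we have $s(m)<q+1$, so $m\in W$. The vector $(F_{q+1},F_{q+2})(\tau,m)$ therefore differs by at most $\gamma\eta+o(1)$ from a pair of consecutive derivatives of $\cos\tau$. By the choice of $\eta$, its norm is at least $1/2$ for large $K$. The brackets with $l=q+1$ and $l=q+2$ tend to zero, and the $F_l$ are bounded, so $b$ is bounded away from zero. Hence $s(m')\to\sigma$, and $m'\in W$ for large $K$.

Next consider the trigonometric polynomial
\[
G(t)=\Gamma(\tau+t,m)-b\,\Gamma(\tau'+t,m')=\operatorname{Re}\sum_{k=0}^nc_ke^{ikt},
\]
whose coefficients are $c_k=z_k(m)e^{ik\tau}-b\,z_k(m')e^{ik\tau'}$. Since $c_1=e^{i\tau}-be^{i\tau'}$, we have
\begin{align}
|1-b|\le|c_1|,\qquad|e^{i\tau}-e^{i\tau'}|\le2|c_1|. \label{carrier}
\end{align}
It follows that for $k\ne1$,
\begin{align}
|c_k-e^{ik\tau}\Delta z_k|=|z_k(m')|\,|e^{ik\tau}-be^{ik\tau'}|\le\gamma\eta|c_1|. \label{modes}
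\end{align}

Put $\delta=d+|c_1|>0$. By \eqref{carrier}, every $C^1$ function $F$ on $S^1\times M$ satisfies
\[
|F(\tau,m)-bF(\tau',m')|\le\gamma\lVert F\rVert_{C^1(S^1\times X_1)}\,\delta .
\]
We apply this to $R_l$ when $l>\sigma$, and to $F_l$ when $l<\sigma$. As $L\theta=1$ at both points, \eqref{diff} gives
\begin{align}
G^{(l)}(0)&=o(\delta)&&\text{for }0\le l\le N-1\text{ with }l>\sigma, \label{high}\\
\Delta L^lg_0&=o(\delta)&&\text{for }0\le l<\sigma. \label{low}
\end{align}
We now deduce that
\begin{align}
c_k=o(\delta)\qquad\text{for }0\le k\le n. \label{all}
\end{align}

Suppose first that $\sigma<0$. The frequencies of $G$ are $\pm1,\dots,\pm n$, together with $0$ if $N$ is odd. There are $N$ of them, and $c_0$ is real. Estimate \eqref{high} holds for $l=0,\dots,N-1$, so inverting a Vandermonde matrix gives \eqref{all}.

Suppose instead that $\sigma\ge0$. Then $m,m'\in B$ for large $K$, so $c_0=0$. Let
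\[
j=\lfloor\sigma\rfloor\in\{0,\dots,q\},\qquad r=1+\lceil(q-j)/2\rceil\le n .
\]
By \eqref{normal} and \eqref{low}, we have $\Delta E_i=o(\delta)$ for every $i>q-j$. If $k>r$ then $2k-3>q-j$, so $\Delta z_k=o(\delta)$. Now \eqref{modes} gives
\begin{align}
|c_k|\le\gamma\eta|c_1|+o(\delta)\qquad\text{for }k>r. \label{known}
\end{align}
The remaining coefficients are read from the derivatives of orders $j+1,\dots,j+2r$. These orders all exceed $\sigma$, and they are available because
\begin{align}
j+2r\le q+3\le N-1. \label{count}
\end{align}
The matrix with entries $(ik)^l$, for $k=\pm1,\dots,\pm r$ and these $2r$ consecutive values of $l$, is an invertible Vandermonde matrix times an invertible diagonal matrix. It does not depend on $\eta$ or $K$. Hence \eqref{high} and \eqref{known} give
\[
|c_1|+\dots+|c_r|\le\gamma\eta|c_1|+o(\delta).
\]
By the choice of $\eta$, the coefficients $c_1,\dots,c_r$ are $o(\delta)$. With \eqref{known}, this proves \eqref{all}.

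Finally, \eqref{all}, \eqref{modes} and \eqref{carrier} give $\Delta E=o(\delta)$ and $1-b=o(\delta)$. If one of the two points lies in $B$, then $d=o(\delta)$ by \eqref{good}. If neither does, then $s(m)=s(m')=-1$ and $b=e^{-\Delta\alpha}$. In that case $\Delta\alpha=o(\delta)$, and again $d=o(\delta)$. So $\delta=d+|c_1|=o(\delta)$, a contradiction. This proves \eqref{claim}.
\end{proof}

Inequality \eqref{count} shows where the four extra neurons go. Two record the amplitude and phase of the fast signal. One is lost at the order where the slow and fast signals have the same size. The last is lost because Fourier coefficients hold coordinates in pairs.

\section{Lower Bounds}\label{sec:low}

We first show that the topological term in \eqref{summary} and the condition on the Jacobians are both necessary.

\begin{prop}\label{necessary}
Let $(A,C)$ be a stable pair of size $N$, and let $\omega$ be bounded and continuous. If $f_\omega$ is an embedding on a compact set $X$, then $N\ge e(X)$, and every fixed point in $X$ has a cyclic Jacobian.
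\end{prop}

\begin{proof}
The first claim follows by smoothing $f_\omega$ near $X$. For the second, \eqref{GS} takes values in the $A$-invariant subspace spanned by $C,AC,A^2C,\dots$. Restricting to this subspace, we may assume that $(A,C)$ is controllable.

Let $m\in X$ be a fixed point, and let $y=Q^{-1}f_\omega$ as in Proposition \ref{reduction}. Near $m$ we have $y_{l+1}=Dy_l\cdot\V$. Since $\V(m)=0$ and $Dy_l$ is continuous, this gives $Dy_{l+1}(m)=Dy_l(m)J_m$. So, with $w=Dy_0(m)$,
\begin{align}
Df_\omega(m)=Q\begin{bmatrix}w\\wJ_m\\\vdots\\wJ_m^{N-1}\end{bmatrix}. \label{kalman}
\end{align}
This matrix has rank $q$. By the Cayley--Hamilton theorem, the rows $w,\dots,wJ_m^{q-1}$ are then linearly independent.
\end{proof}

For example, when $q$ is a power of two, real projective $q$-space does not embed in $\R^{2q-1}$ \cite{MS}. Every source on it needs at least $2q$ neurons.

On $\R^q$ we have $e(X)=q$, so one might hope that the count $N=q$ of \cite{Hart} extends from the fixed points to the whole source. The next theorem shows that it does not.

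\begin{theorem}\label{lower}
Let $q$ be even, and consider the source on $\R^2\times\mathbb C^{q/2-1}\cong\R^q$ given by
\[
\dot\xi=\sin\xi\cos\upsilon,\qquad\dot\upsilon=-\cos\xi\sin\upsilon,\qquad\dot u_k=iku_k\quad(2\le k\le q/2).
\]
Let $X$ be a closed ball whose interior contains the points $m_\pm=(\pm\frac\pi2,\frac\pi2,0)$. Then $X$ is admissible. However, for no stable pair of size $N\le q$ and no bounded continuous $\omega$ is the GS an embedding on $X$. This failure persists for every smooth complete vector field that is sufficiently $C^1$ close to this one on $X$.
\end{theorem}

\begin{proof}
The fixed points are isolated. At each of them the planar part has eigenvalues $\pm1$ or $\pm i$, and the other eigenvalues are $\pm2i,\dots,\pm\frac q2i$. These are distinct, so $X$ is admissible.

Let $J$ be a real $q\times q$ matrix with distinct eigenvalues, none of them real. Let $O_J(w)$ be the determinant with rows $w,wJ,\dots,wJ^{q-1}$. It vanishes exactly when $w$ annihilates a complex eigenvector of $J$. Such $w$ form a finite union of subspaces of codimension two, whose complement is connected. Hence all nonzero values of $O_J$ have the same sign, which we call $\chi(J)$. This sign is locally constant in $J$.

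For any invertible $S$ we have $O_{SJS^{-1}}(wS^{-1})=O_J(w)/\det S$. The planar blocks of the Jacobians at $m_+$ and $m_-$ are
\[
\begin{bmatrix}0&-1\\1&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
So the two Jacobians are conjugate by the reflection $\xi\mapsto-\xi$, and $\chi(J_{m_+})=-\chi(J_{m_-})$. Both Jacobians are invertible. The two fixed points and their opposite signs therefore persist under small $C^1$ perturbations.

Suppose that $f_\omega$ is an embedding on $X$ with $N\le q$. Then $N=q$, and $(A,C)$ is controllable, since otherwise $f_\omega$ would take values in a proper subspace. By \eqref{kalman}, the sign of $\det Df_\omega(m_\pm)$ is that of $\chi(J_{m_\pm})\det Q$. Thus $\det Df_\omega$ takes both signs on the connected set $X$, and vanishes somewhere on it. This is a contradiction.
\end{proof}

\section{Delay Maps and Nonlinear Reservoirs}\label{sec:cons}

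In this section $M$ is compact and admissible, $N\ge\max\{q+4,\,e(M)+1\}$, and $g$ is the function given by Theorem \ref{main} for $X=M$. By compactness there are constants $\gamma$ and $\beta$ such that
\begin{align}
\sup_{m\in M}\lVert T_m\phi^{-t}\rVert\le\gamma e^{\beta t}\qquad\text{for }t\ge0. \label{growth}
\end{align}

The observation in Theorem \ref{main} depends on the spectrum of $A$. If the reservoir is fast enough, then $g$ itself can be observed. The proof is the high gain argument of \cite{AP}.

\begin{cor}
Under the assumptions of this section:
\begin{enumerate}
\item For all sufficiently small $t>0$, the delay map $(g,g\phi^{-t},\dots,g\phi^{-(N-1)t})$ is an embedding of $M$.
\item For every stable controllable pair $(A,C)$ of size $N$ and all sufficiently large $k$, the GS of $(kA,C)$ with observation $g$ is an embedding of $M$.
\end{enumerate}
\end{cor}

\begin{proof}
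The difference quotients $t^{-l}\sum_{i=0}^l(-1)^i\binom li g\phi^{-it}$, for $0\le l<N$, are obtained from the delay map by an invertible linear map. They converge to $L^lg$ in $C^1$ as $t\to0$. This proves part 1.

For part 2, integrating \eqref{GS} by parts $N$ times gives
\[
f_g=Q_k\D_Ng+(-kA)^{-N}\int_0^\infty e^{-kA\tau}C\,(L^Ng)\phi^{-\tau}\,d\tau,
\]
where $Q_k$ has columns $(-1)^l(kA)^{-l-1}C$ for $0\le l<N$. By controllability $\lVert Q_k^{-1}\rVert=O(k^N)$. By \eqref{growth} the last term is $O(k^{-N-1})$ in $C^1$. Hence $Q_k^{-1}f_g\to\D_Ng$ in $C^1$.
\end{proof}

A weakly driven nonlinear reservoir is close to its linearisation, so it inherits the embedding.

\begin{cor}
Under the assumptions of this section, let $F:\R^N\times\R\to\R^N$ be smooth, with $F(0,0)=0$, $D_xF(0,0)=-A$ and $D_zF(0,0)=C$. Suppose that $(A,C)$ is controllable, and that $A$ is symmetric positive definite with smallest eigenvalue greater than $\beta$. Then there are a smooth observation $\omega$, a ball $V$ about $0$, and a $C^1$ embedding $f:M\to V$ with the following property. Every solution of $\dot x=F(x,\omega\phi^t(m))$ starting in $V$ converges to $f\phi^t(m)$, uniformly in $m$ and in the initial state.
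\end{cor}

\begin{proof}
By \eqref{growth}, the operator $\mathcal Ru=\int_0^\infty e^{-A\tau}u\phi^{-\tau}d\tau$ is bounded on $C^1(M,\R^N)$, as in Proposition 4.2 of \cite{Hart}. Let $\omega_0=p(L)g$, and consider the equation
\[
f=\mathcal R\big(F(f,\epsilon\omega_0)+Af\big).
\]
The right hand side is a continuously differentiable function of $(f,\epsilon)\in C^1(M,\R^N)\times\R$. Its derivative with respect to $f$ vanishes at $(0,0)$. The implicit function theorem gives solutions $f_\epsilon=\epsilon Q\D_Ng+o(\epsilon)$ in $C^1$. These are embeddings for small $\epsilon>0$, and they satisfy $Lf_\epsilon=F(f_\epsilon,\epsilon\omega_0)$.

Choose a small ball $V$ about $0$, and then a small $\epsilon$. The field $F(\cdot,\epsilon\omega_0(m))$ points into $V$ along $\partial V$. The symmetric part of its Jacobian is uniformly negative definite on $V$. So solutions starting in $V$ stay there and approach one another at a uniform exponential rate. One of them is $f_\epsilon\phi^t(m)$, and we take $\omega=\epsilon\omega_0$.
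\end{proof}

This applies to the leaky integrator network $F(x,z)=-\mu x+\tanh(A_0x+Cz)$ when $A_0$ is symmetric, $(A_0,C)$ is controllable, and the leak $\mu$ is large enough.

\section{Conclusions}

We have determined, up to an additive constant, how many linear neurons a global embedding requires when the observation can be designed and the fixed points are isolated with cyclic Jacobians. On compact subsets of $\R^q$ the answer lies between $q$ and $q+4$. The count $N=q$, which suffices at the fixed points, can fail globally when $q$ is even. On a manifold, a substantially larger reservoir is needed only when the manifold itself is hard to embed.

Two questions remain open. The first is the least constant $c$ such that $q+c$ neurons suffice for all admissible subsets of $\R^q$ in all dimensions. We have shown that $1\le c\le4$. The second is whether $e(X)+1$ can be replaced by $e(X)$ in Theorem \ref{main}.

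Our observation function \eqref{g} is built from knowledge of the source and oscillates rapidly, and we have not estimated the conditioning of the embedding. It would be useful to know how much sensitivity to noise must be accepted in exchange for halving the reservoir.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{balls}]
Call an open subset of $U$ \emph{small} if it carries a smooth function $h$ for which $\D_qh$ is an injective immersion. Every point $m\in X$ has a small neighbourhood, by the inverse function theorem and the following choices of $h$.
\begin{itemize}
\item If $m$ is a fixed point, choose $h$ with $Dh(m)=w$, where $w$ is as in the definition of a cyclic matrix. Then $D(L^lh)(m)=wJ_m^l$.
\item Otherwise, take coordinates $(x_0,\dots,x_{q-2},t)$ centred at $m$ in which $\V=\partial_t$, and let $h=t^q/q!+\sum_{i=0}^{q-2}x_it^i/i!$. The differentials of $h,\dots,L^{q-1}h$ at $m$ are $dx_0,\dots,dx_{q-2},dt$.
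\end{itemize}

\emph{Balls about the fixed points.} There are finitely many fixed points in $X$. Give them disjoint small neighbourhoods containing no other fixed points. In one of these, take coordinates $x$ centred at the fixed point whose range includes $\{|x|\le2\}$. Let $Z=\{\frac12\le|x|\le2\}$.

At each $m\in Z$ the linear map $h\mapsto\D_{q+1}h(m)$ sends $C^\infty(M,\R)$ onto $\R^{q+1}$, as one sees by taking powers of a flow box time coordinate. By compactness there is a finite dimensional space $\mathcal H$ of functions on which this map is onto for every $m$ in an open neighbourhood $Z'$ of $Z$. Then
\[
\{(m,h)\in Z'\times\mathcal H:\ \D_{q+1}(|x|^2-1+h)(m)=0\}
\]
is a manifold of dimension $\dim\mathcal H-1$, so its projection to $\mathcal H$ has measure zero. Choose $h$ near $0$ outside this projection, and put $\rho=|x|^2-1+h$.

The set $\{|x|\le2,\ \rho\le0\}$ is a smooth closed ball. It has the fixed point in its interior and its boundary in $Z$. Along any orbit the zeros of $\rho$ on this boundary have finite order. So each compact orbit segment meets the boundary in finitely many points.

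\emph{Transverse discs.} Remove the interiors of these balls from $X$. What remains is compact and has no fixed points. Cover it by finitely many compact flow boxes $P\times[-\epsilon,\epsilon]$, each inside a small flow box chart. We treat the boxes in turn, building a finite family of disjoint compact discs that are transverse to $\V$ and disjoint from the balls.

Let $x\in P$. If the segment $\{x\}\times(-\epsilon,\epsilon)$ meets the interior of a ball, then so do all nearby segments. Otherwise it meets the balls and the earlier discs in only finitely many points. In that case we choose another point on it. About this point we take a round disc in a slice $\{t=\text{const}\}$, avoiding the balls and the earlier discs.

By compactness of $P$, finitely many of the new discs suffice for every segment of the box to meet a disc or the interior of a ball. We move them slightly in $t$, so that they lie in different slices and are disjoint.

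When all boxes have been treated, enclose each disc in the interior of a thin closed ellipsoid in its chart. We keep these disjoint from each other and from the balls. Let $B$ be the union of the balls and ellipsoids. The orbit of every point of $X$ meets $\operatorname{int}B$, which proves part 2.

Near each component of $B$, let $g_0$ be the function carried by its small neighbourhood plus a constant. Choose the constants so that different components have disjoint images under $g_0$, and extend $g_0$ smoothly to $M$. This proves part 1.
\end{proof}

\begin{proof}[Proof of Lemma \ref{clock}]
We include a short proof for completeness. No backward half orbit lies in $Y$, since its limit set would contain a complete orbit. So the backward orbit of each point of $Y$ meets the set where some bump function, supported outside $Y$, is positive. By compactness, a finite sum $\kappa\ge0$ of such bump functions, and constants $T,c>0$, can be chosen so that
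\[
I(m,t):=\int_0^t\kappa\phi^{-u}(m)\,du
\]
satisfies $I(m,T)>c$ for all $m\in Y$.

Let $\psi:\R\to\R$ be smooth, with $\psi(0)=1$ and $\psi=0$ on $[c,\infty)$. Define
\[
\theta(m)=\int_0^T\psi(I(m,t))\,dt .
\]
We have $LI=\kappa-\partial_tI$. On a neighbourhood of $Y$ we have $\kappa=0$ and $I(\cdot,T)>c$. There
\[
L\theta=-\int_0^T\partial_t\psi(I(\cdot,t))\,dt=\psi(0)-\psi(I(\cdot,T))=1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{straighten}]
Let $\iota:M\to\R^{N-1}$ be smooth and an embedding on $X_1$. Choose a point $m_i$ in the interior of each component $B_i$ of $B$. Consider the unit vectors that are tangent to $\iota$ at some $m_i$, or parallel to $\iota(m')-\iota(m_i)$ for some $i$ and some $m'\in X_1\setminus\{m_i\}$. Since $q<N-2$, they form a null subset of the sphere $S^{N-2}$. Choose a unit vector $v$ outside this set, and let $\pi:\R^{N-1}\to v^\perp\cong\R^{N-2}$ be the orthogonal projection.

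Then $\pi\iota$ is an immersion at $m_i$, and no other point of $X_1$ has the same image as $m_i$. By compactness of $X_1$, both properties hold at all points of a neighbourhood $O_i$ of $m_i$.

By contracting slightly larger balls, we obtain a diffeomorphism $\Phi$ of $M$, supported in $\operatorname{int}X_1$, with $\Phi(B_i)\subset O_i$ for each $i$. Put
\[
E^0=\pi\iota\Phi,\qquad\alpha=\langle v,\iota\Phi\rangle .
\]
The map $(E^0,\alpha)$ is an embedding on $X_1$. The map $E^0$ is an immersion at each $m\in B$, and $E^0(m')\ne E^0(m)$ for all $m'\in X_1\setminus\{m\}$.

Now $E^0|_B$ and the right hand side of \eqref{normal} are two embeddings of a finite disjoint union of closed $q$-balls in $\R^{N-2}$. Any two such embeddings are isotopic. Indeed, we can shrink each ball and straighten it to its linear part. We can then move the centres and the linear parts, because $N-2\ge q+2$ makes both the configuration space of centres and the space of injective linear maps $\R^q\to\R^{N-2}$ connected.

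By the isotopy extension theorem (\cite{Hirsch}, Chapter 8), there is a diffeomorphism $\Psi$ of $\R^{N-2}$ such that $E=\Psi E^0$ satisfies \eqref{normal}. The properties of $E^0$ stated above pass to $E$. They imply \eqref{good} by compactness: the immersion property handles nearby pairs, and the separation property handles the rest.
\end{proof}

\end{document}
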